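# Escape driven by colored noise on a dendritic tree: a fourth-root law for the threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a point neuron, synaptic filtering with a short time constant $\tau_s$ acts like a shift of threshold and reset proportional to $\tau_s^{1/2}$. We prove that a spatially extended neuron obeys a different law. The model is a finite dendritic tree without somatic capacitance, driven by spatially white, temporally filtered Gaussian current. Its membrane current is monotone and consists of a leak plus a bounded, smooth, periodically modulated nonlinearity. Spikes are triggered at one point and reset the voltage of the whole tree, but not the synaptic current. Up to errors $o(\tau_s^{1/4})$, this neuron fires like the white-noise neuron with the threshold raised in proportion to $\tau_s^{1/4}$ and the reset unchanged. This holds for the joint law of any fixed number of spike times, for the long-time firing rate, and for every harmonic of the response to a modulation of fixed frequency and amplitude. The shift depends on the morphology only through the branches that meet at the trigger point.

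## I. Introduction

Noise-driven escape, studied since Kramers [1], depends in a singular way on the correlation time $\tau_s$ of the noise. For one overdamped variable with relaxation time $\tau$ and an absorbing boundary, Doering, Hagan and Levermore [2] and Kłosek and Hagan [3] found by boundary-layer theory that the escape time changes at order $\sqrt{\tau_s/\tau}$. Fourcaud and Brunel [4] developed this theory for integrate-and-fire neurons. Schuecker, Diesmann and Helias [5] extended it to time-dependent problems: to first order, the neuron behaves like a white-noise neuron whose threshold and reset are both raised by $\sigma|\zeta(\tfrac12)|\sqrt{\tau_s/2\tau}$, where $\sigma$ is the noise amplitude.

These theories describe the neuron by a single voltage, whereas synapses are spread over dendrites. The classical model of this situation is the stochastic cable equation [6,7]. Its state is a function, the voltage at one point is not Markovian, and the half-range expansion behind [2–5] is not available. For filtered noise, the closest analytical work is that of Gowers, Timofeeva and Richardson [8,9], who replace the firing rate by the rate of upcrossings. This approximation is designed for low rates and diverges as $\tau_s\to0$. To our knowledge, the leading effect of fast synaptic filtering on the firing of such a neuron has not been determined.

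We show that a reduction to white noise exists for the model described in the abstract, and that it reads

$$
\theta\to\theta+\delta,\qquad R\to R,\qquad 
\delta=\ell_h\,\sigma\sqrt{\frac2w}\,\Big(\frac{\tau_s}{\pi\tau}\Big)^{1/4}. \tag{1}
$$

Here $\theta$ is the threshold, $R$ the reset, and $w$ the total weight of the branches at the trigger point. The number $\ell_h>0$ depends only on the shape $h$ of the postsynaptic current.

In Section II we state the assumptions and prove the reduction for a single escape. In Section III we include the reset and treat the spike times, the response to periodic input and the stationary rate. The appendices contain the proofs of two lemmas.

Our starting point is that a filter lowers the maxima of a rough path. The analogous effect of discrete sampling is classical for Brownian motion [10] and leads to boundary shifts for diffusions [11]. Bisewski and Jasnovidov [12] proposed the same mechanism for fractional Brownian motion, and Mönch [13] proved that this process has a limiting shape at its maximum when the Hurst index is below $1/2$. We rederive that limit for index $1/4$, because we need moment bounds and asymptotic independence in a specific form.

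## II. Reduction to white noise on a tree

Let $\Gamma$ be a tree of finitely many cable segments of finite electrotonic length. Segment $e$ has a constant weight $w_e>0$, which for a cylinder is proportional to the $3/2$ power of its diameter. Integrals over $\Gamma$ use the weighted length measure. The Laplacian $\Delta$ acts on continuous functions whose weighted outward derivatives sum to zero at every vertex. Spikes are triggered at a vertex $o$, and $w$ is the sum of the weights of the segments meeting there. Any point may be declared a vertex.

With time $s$ in units of $\tau$ and $\epsilon=\tau_s/\tau\le1$, the voltage obeys

$$
\partial_sV=\Delta V-V+f(V,x,s)+I,\qquad I=\sigma\,h_\epsilon*\xi . \tag{2}
$$

Here $\xi=\partial_sW$ is space-time white noise, $\sigma>0$, and $*$ denotes convolution in time with $h_\epsilon(s)=h(s/\epsilon)/\epsilon$. The case $\epsilon=0$ means $I=\sigma\xi$. We assume throughout:

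* **(H1)** $h$ is a probability density on $[0,\infty)$ with finite moments of all orders. The choice $h(v)=e^{-v}$ gives the synapse of [5].
* **(H2)** $f$ is measurable and periodic (or constant) in $s$. Both $f$ and $\partial_Vf$ are bounded and Lipschitz in $(V,s)$, uniformly in $x$, and $\partial_Vf\le1$.
* **(H3)** When $V(o,s)$ reaches $\theta$, a spike is emitted and $V$ is set to a constant $R<\theta$ on all of $\Gamma$. The current $I$ is not affected.

Absorbing a constant into $f$, we take $R=0$. Constants $c,C>0$ depend only on the model and may change from line to line.

Put $A=1-\Delta$, and let $U(s)=\sigma\int_{-\infty}^se^{-(s-r)A}dW(r)$ and $U^\epsilon=h_\epsilon*U$. After a reset at time $u$, the solution of (2), continued without threshold, is defined by

$$
V^\epsilon(s)=U^\epsilon(s)-e^{-(s-u)A}U^\epsilon(u)+\int_u^se^{-(s-r)A}f(V^\epsilon(r),\cdot,r)\,dr. \tag{3}
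$$

From now on $V=V^0$ is the white-noise solution. We write $Y(s)=V(o,s)$ for $s\ge u$, $Y(s)=0$ for $s<u$, and $Y^\epsilon=h_\epsilon*Y$. Unlike $V^\epsilon$, the processes $Y$ and $Y^\epsilon$ depend only on the noise after time $u$.

The exponent in (1) comes from the input impedance $Z(\omega)=(A+i\omega)^{-1}(o,o)$. Let $|x|$ be the distance from $o$. The function $e^{-\sqrt{1+i\omega}\,|x|}/(w\sqrt{1+i\omega})$, cut off smoothly before the neighboring vertices, solves the resolvent equation up to an error $O(e^{-c\sqrt{|\omega|}})$. Hence $Z=1/(w\sqrt{1+i\omega})+O(e^{-c\sqrt{|\omega|}})$. An expansion in eigenfunctions of $A$ shows that $U(o,\cdot)$ has the bounded, positive power spectrum

$$
\mathcal S(\omega)=-\sigma^2\,\frac{\operatorname{Im}Z(\omega)}{\omega}=\frac{\sigma^2}{\sqrt2\,w}\,|\omega|^{-3/2}\big(1+O(|\omega|^{-1})\big). \tag{4}
$$

The leading term is the spectrum of $c_0B$, where $c_0=\sigma\sqrt{2/w}\,\pi^{-1/4}$ and $B$ is two-sided fractional Brownian motion with $E(B(t)-B(s))^2=|t-s|^{1/2}$. We define

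$$
\ell_h=\lim_{t\to\infty}E\Big[\max_{[0,t]}B-\max_{[0,t]}h*B\Big],\qquad \delta=c_0\,\ell_h\,\epsilon^{1/4}, \tag{5}
$$

which is the shift (1). Appendix B shows that the limit exists and lies in $(0,\infty)$.

We proceed in three steps. We first replace $V^\epsilon(o,\cdot)$ by $Y^\epsilon$, then determine how much the filter lowers the maximum of $Y$, and finally convert this loss of height into a change of the survival probability. The first step is proved in Appendix A.

**Lemma 1.** *There are random variables $K_j\ge2$, $j=0,1,\dots$, with each moment bounded uniformly in $j$ and $\epsilon$, such that almost surely, for all reset times $u\in[j,j+1]$:*

1. *the functions $V^\epsilon(o,\cdot)$, $Y$ and $Y^\epsilon$ stay below $\theta/4$ on $[u,u+1/K_j]$;*
2. *each of them exceeds $2\theta$ somewhere in $[u+1,u+K_j]$;*
3. *$|V^\epsilon(o,s)-Y^\epsilon(s)|\le K_j^C\epsilon^{2/5}$ for $1/K_j\le s-u\le K_j$.*

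For the rest of this section time is measured from the reset. Let $P_u$ be the law of $V$ after a reset at $u$. It depends only on the phase of $u$. Let $P_*$ be the same law for $f=0$. By Girsanov's theorem, on a bounded time interval $P_u$ has a density $L_u$ with respect to $P_*$, with finite moments of all orders. For an interval $J$ write $M_J=\max_JY$ and $M^\epsilon_J=\max_JY^\epsilon$. The second step is proved in Appendices B and C.

**Lemma 2.** *Let $J=[a,t]$ with $0<a<t$. Under $P_u$ and $P_*$,*

$$
\|M_J-M_J^\epsilon\|_4\le C(a^{-1}+t)^C\epsilon^{1/4}.
$$

*For fixed $J$, $\epsilon^{-1/4}(M_J-M^\epsilon_J-\delta)\to0$ weakly in $L^2(P_*)$ as $\epsilon\to0$. Moreover, under $P_*$ the first passage time of $Y$ at $\theta$ has a density.*

For the third step we compare the survival probabilities

$$
F_u^\epsilon(t,\theta)=P_u(M^\epsilon_{[0,t]}<\theta)
$$

with and without the filter. We allow an additional displacement $|\eta|\le\theta/2$ of the threshold and put $N_J=M_J^\epsilon-\eta$ and $\gamma=\epsilon^{1/4}+|\eta|$.

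*Integration by parts.* We use a standard device for densities of maxima [14]. Let $J\subset[a,t+1]$ have left endpoint $a\le1/2$. Let $g(s)=\min(1,2s/a)$ for $s\ge0$ and $g=0$ before. The field $V+\beta g$ solves the white-noise equation with an additional drift, which as a function of the state $v$ equals

$$
\beta(\dot g+g)+f(v-\beta g)-f(v)=\beta\,[\dot g+(1-\partial_Vf)g]+O(\beta^2).
$$

Differentiating the Girsanov density in $L^2$ gives, for every square integrable functional $\Phi$ of the path on $[0,t+1]$,

$$
\lim_{\beta\downarrow0}\frac{E_u[\Phi(Y+\beta g)-\Phi(Y)]}{\beta}=E_u[\Lambda_u\Phi(Y)],\qquad 
\Lambda_u=\frac1\sigma\int_0^{t+1}\!\!\int_\Gamma[\dot g+(1-\partial_Vf)g]\,dW. \tag{6}
$$

We have $\|\Lambda_u\|_4\le C(a^{-1}+t)^{1/2}$. Adding $\beta g$ raises $M_J$ by $\beta$. It raises $N_J$ by an amount between $(1-\iota)\beta$ and $\beta$, where $\iota=\int_{a/2\epsilon}^\infty h\le C\epsilon/a$.

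*A bound on disagreement.* Let $\mathcal D_J$ be the event that exactly one of $M_J,N_J$ is below $\theta$. For a set $\mathcal A$ of paths, let $\mathcal A'$ be its closed $\theta/4$-neighborhood in the maximum norm, and put $\chi=(1-4\operatorname{dist}(Y,\mathcal A)/\theta)^+$. We apply (6) to

$$
\Phi=\chi\,\big|(M_J-\theta)^+-(N_J-\theta)^+\big| .
$$

Its difference quotients are bounded by $C(1+|M_J-N_J|)$, and their lower limit is at least $\chi(1_{\mathcal D_J}-\iota)-\frac4\theta|M_J-N_J|1_{\mathcal A'}$. Fatou's lemma, Hölder's inequality and Lemma 2 give

$$
P_u(\mathcal D_J\cap\mathcal A)\le C\gamma\,(a^{-1}+t)^C\,P_u(\mathcal A')^{1/2}. \tag{7}
$$

We use this with

$$
\mathcal A_t=\{\min(M_{[1,t]},N_{[1,t]})<\theta\},\qquad \mathcal A_{a,t}=\mathcal A_t\cap\{M_{[0,2a]}\ge\theta/2\},
$$

where $\mathcal A_t$ is the whole space if $t\le1$. By Lemma 1, $\mathcal A_t'$ implies $K_{\lfloor u\rfloor}\ge t$, and $\mathcal A_{a,t}'$ implies in addition $K_{\lfloor u\rfloor}\ge1/2a$. These probabilities decay faster than any power. Since $\mathcal D_{[a,t]}\subset\mathcal A_t$, we obtain

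$$
P_u(\mathcal D_{[a,t]})\le\frac{C_a\gamma}{(1+t)^2},\qquad 
P_u(\mathcal D_J\cap\mathcal A_{a,t})\le\frac{C\gamma a}{(1+t)^2}\quad\text{for }J=[a,t]\text{ or }[a,2a]. \tag{8}
$$

*Times away from the reset.* Fix $J=[a,t]$ and let $D^a(t)=P_u(N_J<\theta)-P_u(M_J<\theta)$. Equation (6) gives

$$
P_u(M_J<\theta)=-E_u[\Lambda_u(\theta-M_J)^+],\qquad P_u(N_J<\theta)=-E_u[\Lambda_u(\theta-N_J)^+]+O(\iota).
$$

The first identity holds at every level and also for $P_*$, so $M_J$ has no atoms. Subtracting,

$$
D^a(t)=-E_*[L_u\Lambda_u(M_J-N_J)\Theta]+O(\iota),\qquad \Theta=\int_0^11\{vM_J+(1-v)N_J<\theta\}\,dv .
$$

As $\gamma\to0$, $\Theta$ tends to $1\{M_J<\theta\}$ in $L^4(P_*)$, so replacing it by this indicator costs $o(\gamma)$. By (H2), the map $u\mapsto L_u\Lambda_u$ is continuous and periodic with values in $L^2(P_*)$, and hence has compact range. The weak convergence in Lemma 2 is uniform on compact sets. Therefore, uniformly in $u$,

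$$
D^a(t)=(\delta+\eta)\,p^a_u(t)+o(\gamma),\qquad p_u^a(t)=-E_u[\Lambda_u1\{M_J<\theta\}]. \tag{9}
$$

Set $D^a=p_u^a=0$ for $t\le a$. By the first bound in (8) and dominated convergence, (9) also holds in $L^1(dt)$, uniformly in $u$.

*Times close to the reset.* Let $D(t)=F^\epsilon_u(t,\theta+\eta)-F^0_u(t,\theta)$. Splitting $[0,t]$ at $a<t$ gives

$$
|D(t)-D^a(t)|\le P_u(\mathcal D_{[0,a]},\,N_{[a,t]}<\theta)+P_u(\mathcal D_{[a,t]},\,M_{[0,a]}\ge\theta).
$$

The second event lies in $\mathcal D_{[a,t]}\cap\mathcal A_{a,t}$. Because $Y^\epsilon$ never exceeds the running maximum of $Y$, the first lies in the union of the events $\mathcal D_{[a_i,2a_i]}\cap\mathcal A_{a_i,t}$ with $a_i=2^{-i}a$, $i\ge1$. For $t\le a$ we decompose $[0,t]$ dyadically in the same way. Summing (8),

$$
\int_0^\infty|D(t)-D^a(t)|\,dt\le C\gamma a. \tag{10}
$$

For $\epsilon=0$ and $\eta\to0$, equations (9) and (10) give $\|p_u^a-p_u^{a'}\|_{L^1}\le C(a+a')$. Thus $p_u^a$ converges as $a\to0$, uniformly in $u$. Letting first $\gamma\to0$ and then $a\to0$ proves the reduction for a single escape.

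**Theorem 1.** *Assume (H1)–(H3). There are functions $p_u$, bounded in $L^1(0,\infty)$, such that as $\epsilon\ge0$ and $\eta$ tend to zero,*

$$
\sup_u\int_0^\infty\big|F^\epsilon_u(t,\theta+\eta)-F^0_u(t,\theta)-(\delta+\eta)\,p_u(t)\big|\,dt=o(\epsilon^{1/4}+|\eta|). \tag{11}
$$

To first order, the filter and a displacement of the threshold thus enter only through the sum $\delta+\eta$.

## III. Integrate-and-fire neuron with dendrites

Let $0=T_0<T_1<\dots$ be the spike times of the colored-noise neuron, started by a reset at time $0$. They do not form a Markov chain, because the current survives each reset. The spike times of the white-noise neuron do. For threshold $\theta$, let $S_u$ be the length of its interval starting at $u$. For Lipschitz $\Phi$ define

$$
\mathcal P_\theta\Phi(u)=E\,\Phi(u+S_u)=\Phi(u)+\int_0^\infty\Phi'(u+t)F_u^0(t,\theta)\,dt,\qquad 
\dot{\mathcal P}\Phi(u)=\int_0^\infty\Phi'(u+t)\,p_u(t)\,dt .
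$$

Theorem 1 with $\epsilon=0$ gives, uniformly in $u$,

$$
\mathcal P_{\theta+\eta}\Phi=\mathcal P_\theta\Phi+\eta\,\dot{\mathcal P}\Phi+o(\eta)\operatorname{Lip}\Phi. \tag{12}
$$

We also need regularity in $u$. By Girsanov's theorem, the laws $P_u$ and $P_{u'}$, stopped at the spike, have relative entropy at most $C|u-u'|^2ES_u$. This bounds their squared Hellinger distance. Since $ES_u^2\le C$ by Lemma 1, the Cauchy–Schwarz inequality shows that the laws $\mu_u$ of $S_u$ satisfy

$$
\int(1+s)\,|\mu_u-\mu_{u'}|(ds)\le C|u-u'|, \tag{13}
$$

uniformly for thresholds near $\theta$.

### A. Spike times

Take $u=T_n$ in (3) and put $j=\lfloor T_n\rfloor$. Let $T^\pm$ be the first passage times of $Y^\epsilon$ at the levels $\theta\pm\epsilon^{1/3}$. By Lemma 1, the times $T^\pm$ and $T_{n+1}$ lie in $[u+1/K_j,u+K_j]$, and $T^-\le T_{n+1}\le T^+$ whenever $K_j^C\epsilon^{2/5}\le\epsilon^{1/3}$. Hence

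$$
|T_{n+1}-T^-|\le T^+-T^-+\varrho_n,\qquad \varrho_n=K_j\,1\{K_j^C>\epsilon^{-1/15}\}.
$$

The time $T_n$ is a stopping time for the filtration $\mathcal F$ of the noise, and $Y^\epsilon$ uses only later noise. Theorem 1 therefore applies to the conditional laws of $T^\pm$, with $\eta=\pm\epsilon^{1/3}=o(\delta)$. In particular the conditional mean of $T^+-T^-$ is $o(\delta)$, and

$$
E[\Phi(T_{n+1})\,|\,\mathcal F_{T_n}]=(\mathcal P_\theta\Phi+\delta\,\dot{\mathcal P}\Phi)(T_n)+\operatorname{Lip}\Phi\,\Big(o(\delta)+O\big(E[\varrho_n|\mathcal F_{T_n}]\big)\Big). \tag{14}
$$

The term $o(\delta)$ has a deterministic bound that does not depend on $n$ or $\Phi$.

If $T_n\ge j\geq 1$, one of the first $n$ intervals starts before $j$ and has length at least $j/n$. Hence $P(T_n\ge j)\le P(\max_{i\le j}K_i\ge j/n)\le C_n(1+j)^{-4}$. The Cauchy–Schwarz inequality and the moment bounds on $K_j$ then give $E\varrho_n=O(\epsilon)$ for fixed $n$.

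Now let $\Phi:\mathbb R^n\to\mathbb R$ be 1-Lipschitz. Let $\Phi_i(t_1,\dots,t_i)$ be its expectation when the spikes after $t_i$ are generated by the white-noise neuron with threshold $\theta+\delta$. By (13), all $\Phi_i$ have Lipschitz constants at most $C_n$. By (12) and (14),

$$
E\,\Phi_{i+1}(T_1,\dots,T_{i+1})-E\,\Phi_i(T_1,\dots,T_i)=o(\delta).
$$

Summing over $0\le i<n$ gives the following result.

**Theorem 2.** *Assume (H1)–(H3). Let $\tilde T_1,\tilde T_2,\dots$ be the spike times of the white-noise neuron with threshold $\theta+\delta$ and the same reset $R$. For every fixed $n$, as $\epsilon\to0$,*

$$
\sup_{\operatorname{Lip}\Phi\le1}\big|E\,\Phi(T_1,\dots,T_n)-E\,\Phi(\tilde T_1,\dots,\tilde T_n)\big|=o(\epsilon^{1/4}).
$$

### B. Response to periodic input

Let $\varphi$ be a Lipschitz function with the period of $f$, and define

$$
\nu^\epsilon_t[\varphi]=\frac1t\,E\sum_{T_n\le t}\varphi(T_n).
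$$

For large $t$, the choice $\varphi=1$ gives the firing rate. If $\omega$ is the driving frequency, $\varphi=e^{-ik\omega s}$ gives the $k$-th harmonic of the response. To let $t\to\infty$ before $\epsilon\to0$, we need the white-noise neuron to forget its phase.

On the time interval $[0,1]$ we have $\|\log L_u-\log L_{u'}\|_2\le C|u-u'|$. By Kolmogorov's criterion, $L_u$ has a version that is continuous and periodic in $u$, so $\min_uL_u>0$. All the laws $\mu_u$ therefore dominate the measure

$$
\mu=E_*\big[\min_uL_u;\ S\in\cdot\,,\ S\le1\big],
$$

where $S$ is the first passage time. This measure is nonzero, and it is absolutely continuous by Lemma 2. The convolution of two bounded densities is continuous, so $\mu*\mu\ge b(s)\,ds$ for a smooth, compactly supported $b\ge0$ with $\int b>0$. The law of the sum of two consecutive intervals thus dominates $b$, whatever the initial phase.

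This has two consequences for $\mathcal P=\mathcal P_\theta$ acting on periodic functions $\Psi$. First, a convolution power of $b$ is positive on a whole period. By Doeblin's theorem there is an invariant phase distribution $\pi$ with

$$
\|\mathcal P^n\Psi-\pi\Psi\|_\infty\le Ce^{-cn}\|\Psi\|_\infty .
$$

Second, we may split off $b$ and use (13) for the remainder, which gives

$$
\operatorname{Lip}\mathcal P^2\Psi\le\Big(1-\int b\Big)\operatorname{Lip}\Psi+C\|\Psi\|_\infty .
$$

Together these show that $\mathcal P^n\Psi$ decays exponentially in the Lipschitz norm when $\pi\Psi=0$.

The mean interval $m(u)=ES_u$ is Lipschitz by (13). Put $\nu_\theta[\varphi]=\pi\varphi/\pi m$ and

$$
\Phi(u)=\sum_{n\ge0}\mathcal P^n\big(\varphi-\nu_\theta[\varphi]\,m\big)(u)-\nu_\theta[\varphi]\,u .
$$

Then $\Phi$ is Lipschitz and $\mathcal P\Phi-\Phi=-\varphi$.

We subtract $\Phi(T_n)$ from (14), sum over all $n$ with $T_n\le t$, and take expectations. The left side telescopes to $-\nu_\theta[\varphi]\,t+o(t)$, because the first spike after $t$ comes within a time $\max_{j\le t}K_j$, whose mean is $o(t)$. The interval $[j,j+1]$ contains at most $K_j+1$ spikes. The expected number of terms is therefore $O(t)$, and the $\varrho_n$ contribute $O(\epsilon t)$. We obtain

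$$
\limsup_{t\to\infty}\big|\nu_t^\epsilon[\varphi]-\nu_\theta[\varphi]-\delta\,\nu_t^\epsilon[\dot{\mathcal P}\Phi]\big|=o(\delta). \tag{15}
$$

In particular, $\limsup_t|\nu_t^\epsilon[\varphi]-\nu_\theta[\varphi]|\to0$ as $\epsilon\to0$. By uniform approximation this remains true for continuous periodic $\varphi$. The function $\dot{\mathcal P}\Phi$ is periodic, and it is continuous because by (12) it is a uniform limit of continuous functions. We may therefore replace $\nu_t^\epsilon[\dot{\mathcal P}\Phi]$ by $\nu_\theta[\dot{\mathcal P}\Phi]$ in (15).

The same computation applies to the white-noise neuron with threshold $\theta+\eta$, with (12) in place of (14). For $\eta=0$ it identifies $\nu_\theta[\varphi]$ as the long-time average, for any threshold. For $\eta\to0$ it gives $\partial_\theta\nu_\theta[\varphi]=\nu_\theta[\dot{\mathcal P}\Phi]$. We arrive at our main result.

**Theorem 3.** *Assume (H1)–(H3), and let $\varphi$ be Lipschitz with the period of $f$. For white noise, the limit $\nu_\theta[\varphi]=\lim_{t\to\infty}\nu^0_t[\varphi]$ exists and is differentiable in $\theta$. For colored noise, with $f$ and $\varphi$ fixed and $\epsilon\to0$,*

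$$
\limsup_{t\to\infty}\big|\nu_t^\epsilon[\varphi]-\nu_{\theta+\delta}[\varphi]\big|=o(\epsilon^{1/4}).
$$

### C. Stationary firing rate

If $f$ does not depend on time, the white-noise rate is $\nu_\theta=1/ES$. We show that its derivative is not zero, so that the exponent $1/4$ is exact.

Fix $t$ so small that $M=M_{[0,t]}$ is below $\theta$ with positive probability, and take the ramp $g$ of Section II with $a<t$. Choose $\beta_0$ such that the event

$$
\mathcal C=\{M(Y)<\theta,\ M(Y+\beta_0g)>2\theta\}
$$

has positive probability. Let $\tilde L_\beta$ be the Girsanov density under which $V+\beta g$ has the original law of $V$. As above, it has a positive version that is continuous in $\beta$. The function $\beta\mapsto M(Y+\beta g)$ is 1-Lipschitz. On $\mathcal C$ it therefore lies in $[\theta,\theta+\eta)$ for a set of $\beta$ of length at least $\eta$, if $0<\eta<\theta$. Hence

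$$
P(\theta\le M<\theta+\eta)=\frac1{\beta_0}E\int_0^{\beta_0}\tilde L_\beta\,1\{\theta\le M(Y+\beta g)<\theta+\eta\}\,d\beta\ \ge\ \frac{\eta}{\beta_0}\,E\Big[\min_{[0,\beta_0]}\tilde L_\beta;\,\mathcal C\Big].
$$

Integrating over $t$ and using Fatou's lemma gives $\partial_\theta ES>0$.

**Corollary.** *Assume (H1)–(H3) with $f$ independent of time. Then $\partial_\theta\nu_\theta<0$, and the upper and lower long-time firing rates of the colored-noise neuron both equal*

$$
\nu_\theta-|\partial_\theta\nu_\theta|\;\ell_h\,\sigma\sqrt{\frac2w}\Big(\frac{\tau_s}{\pi\tau}\Big)^{1/4}+o\big((\tau_s/\tau)^{1/4}\big).
$$

## IV. Discussion

The principle of [5], that fast filtering can be traded for a displaced boundary, survives in a system with infinitely many degrees of freedom. The exponent and the treatment of the reset both change.

Both changes have a simple interpretation. During one synaptic time constant, charge spreads over an electrotonic distance $\sqrt\epsilon$. On this time scale the trigger point sees a compartment of size $w\sqrt\epsilon$, whose effective noise amplitude is $\sigma/(w\sqrt\epsilon)^{1/2}$. Multiplying by the factor $\sqrt\epsilon$ of the point-neuron rule gives the scaling of (1). In a point neuron, the charge still held by the synapses at the moment of the spike shifts the reset. On a tree this charge spreads out, and by Lemma 1 its effect is of lower order.

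The shift does not depend on the nonlinearity, the modulation or the remote parts of the tree. Its ratio to any shift of order $\sqrt{\tau_s}$ diverges as $\tau_s\to0$, so no fixed effective noise amplitude makes the point-neuron rule correct for a dendrite.

The result has several limits. We have no closed form for $\ell_h$, although (5) allows it to be computed once for each filter shape. The white-noise neuron on a tree is itself not solved explicitly. We give no rate for the remainder, and we keep the frequency and amplitude of the modulation fixed as $\tau_s\to0$. A fixed somatic capacitance or a fixed spatial correlation length of the noise would alter (4) at high frequencies, and we then expect (1) to describe only an intermediate range of $\tau_s$. These cases, and resets that affect only part of the tree, are not covered here.

## Appendix A: Memory of the current after a reset

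We prove Lemma 1. Norms in this appendix are norms of functions on $\Gamma$. The heat kernel of a finite tree obeys the usual Gaussian upper bound at short times. With the spectral theorem this gives

$$
\|e^{-tA}\|_{\infty\to\infty}\le e^{-t},\qquad \|A^\beta e^{-tA}\|_{2\to\infty}\le Ct^{-1/4-\beta}\quad(0\le\beta\le1). \tag{A1}
$$

The increments of the Gaussian field $U$ have variance at most $C|r-r'|^{1/2}$ in time and $C\operatorname{dist}(x,x')$ in space. Moreover $E\|A^{-1/2}(U(r)-U(r'))\|_2^2\le\sigma^2|r-r'|\operatorname{tr}A^{-1}$. Let $\rho_j\ge1$ be the least number such that, for all $r\ne r'$ and $v>0$, each of

$$
\|U(r)\|_\infty,\quad\frac{\|U(r)-U(r')\|_\infty}{|r-r'|^{1/5}},\quad\frac{\|(1-e^{-vA})U(r)\|_\infty}{v^{1/5}},\quad\frac{\|A^{-1/2}(U(r)-U(r'))\|_2}{|r-r'|^{2/5}}
$$

is at most $\rho_j(1+|r-j|+|r'-j|)$. The third quantity is controlled by the spatial Hölder norm of exponent $2/5$. By Kolmogorov's criterion and stationarity, $\rho_j$ has all moments, and its law does not depend on $j$. Below, $u\in[j,j+1]$ and $t=s-u$.

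*Short times.* By (3), the three functions in Lemma 1 are at most $C\rho_jt^{1/5}$ for $t\le1$. This gives part 1 as soon as $K_j\ge C\rho_j^5$.

*Long times.* For $t\ge1$, equation (3) and (H1) show that each of the three functions is at least $U(o,s)$ or $U^\epsilon(o,s)$, minus $\|f\|_\infty+C\rho_j/t$. Put $C_0=2\theta+\|f\|_\infty+1$ and consider

$$
\int_{j+n}^{j+2n}(U^\epsilon(o,s)-C_0)^+\,ds .
$$

Its mean is at least $cn$, uniformly in $0\le\epsilon\le1$. It is a $C\sqrt n$-Lipschitz function of the noise, because the spectrum (4) is bounded. By Gaussian concentration it vanishes with probability at most $e^{-cn}$.

Let $n_j$ be the least integer $n\ge2+C\rho_j$ for which the integral is positive for both $U$ and $U^\epsilon$. Its moments are uniformly bounded, and parts 1 and 2 hold with $K_j=C\rho_j^5+2n_j$.

*Comparison.* Write $\lesssim$ for an inequality up to a factor $C(\rho_j+t)^C$. Put $\Omega=U^\epsilon-U$ and $\bar f(r)=f(V(r),\cdot,r)$. Extend $V$ and $\bar f$ by zero before $u$, and let $Q=V-U$. For $s\ge u$,

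$$
Q(s)=-e^{-tA}U(u)+D(s),\qquad D(s)=\int_{-\infty}^se^{-(s-r)A}\bar f(r)\,dr .
$$

By (A1), $\|e^{-rA}-e^{-(r+v)A}\|_{\infty\to\infty}\le C\min(1,vr^{-5/4})$, and the integral of this bound over $r$ is $Cv^{4/5}$. Hence

$$
\|D(s)-D(s-v)\|_\infty\le Cv^{4/5},\qquad\int_{u+v}^s\|Q(r)-Q(r-v)\|_\infty\,dr\lesssim v^{4/5}\quad(v\le t). \tag{A2}
$$

We expand $f$ around $V+\Omega=U^\epsilon+Q$. The linear term has zero average under $h$, so

$$
\Big\|f(V(r)+\Omega(r),\cdot,r)-\int h(v)\,f\big(U(r-\epsilon v)+Q(r),\cdot,r\big)\,dv\Big\|_\infty\lesssim\epsilon^{2/5}.
$$

In the integral we replace $Q(r)$ and $r$ by $Q(r-\epsilon v)$ and $r-\epsilon v$. For $r\ge u+\epsilon v$ the error is controlled by (A2) and (H2), and for $r<u+\epsilon v$ we use that $f$ is bounded. This gives

$$
\int_u^s\|f(V+\Omega)-h_\epsilon*\bar f\|_\infty\,dr\lesssim\epsilon^{2/5}. \tag{A3}
$$

By (3), the difference $d=V^\epsilon-V-\Omega$ solves

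$$
d(s)=b(s)+\int_u^se^{-(s-r)A}k(r)d(r)\,dr,
$$

$$
b(s)=-e^{-tA}\Omega(u)+\int_u^se^{-(s-r)A}[f(V+\Omega)-h_\epsilon*\bar f]\,dr+(h_\epsilon*D-D)(s).
$$

Here $k$ is a difference quotient of $f$, so $-C\le k\le1$. The first term of $b$ is the memory of the current. By (A1),

$$
\|e^{-tA}\Omega(u)\|_\infty\le Ct^{-3/4}\|A^{-1/2}\Omega(u)\|_2\lesssim t^{-3/4}\epsilon^{2/5}.
$$

With (A2) and (A3) we get $\|b(s)\|_\infty\lesssim(1+t^{-3/4})\epsilon^{2/5}$.

The function $y=d-b$ is the mild solution of $\partial_sy=\Delta y+(k-1)y+kb$ with zero initial value. Since $k-1\le0$, the Feynman–Kac formula gives $\|y(s)\|_\infty\le C\int_u^s\|b\|_\infty$. Hence $\|d(s)\|_\infty\lesssim(1+t^{-3/4})\epsilon^{2/5}$.

Finally, $V^\epsilon-h_\epsilon*V=d+Q-h_\epsilon*Q$. In the last convolution, lags $\epsilon v\le t/2$ contribute $\lesssim\epsilon t^{-5/4}+\epsilon^{4/5}$ by (A1) and (A2). Larger lags contribute $\lesssim\epsilon/t$ by (H1). Evaluating at $o$ proves part 3. ∎

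## Appendix B: Filtering the maximum of fractional Brownian motion

Let $H=1/4$. The Cameron–Martin norm of $B$ is given by $\|b\|_{\mathcal H}^2=c\int|\omega|^{3/2}|\hat b|^2d\omega$, with functions normalized by $b(0)=0$. We use standard facts on Gaussian measures from [15].

The first lemma shows that a path conditioned to be nonnegative is insensitive, near the origin, to perturbations on larger scales. Its proof combines the coupling of Langevin dynamics used by Funaki and Spohn [16] with weights in the manner of Combes and Thomas [17].

**Lemma 3.** *There is $\kappa\in(0,H)$ with the following property. For a finite set $\mathcal I\subset\mathbb R\setminus\{0\}$, let $x$ and $x'$ have the laws of $B+b$ and $B+b'$ on $\mathcal I$, each conditioned to be nonnegative there. They can be coupled so that*

$$
E\max_{t\in\mathcal I}\frac{|x(t)-x'(t)|^2}{|t|^{2H+2\kappa}}\le81\,\big\||t|^{-\kappa}(b-b')\big\|_{\mathcal H}^2 .
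$$

*Proof.* The covariance of $B$ is a multiple of

$$
\int_0^\infty[(\cos\omega s-1)(\cos\omega t-1)+\sin\omega s\,\sin\omega t]\,\omega^{-1-2H}d\omega .
$$

Parseval's formula for the Mellin transform turns this into

$$
EB(s)B(t)=|st|^H\int_{\mathbb R}|t/s|^{i\lambda}\,\big[m_+(i\lambda)+\operatorname{sgn}(st)\,m_-(i\lambda)\big]\,d\lambda .
$$

Here $m_\pm(z)=c\,G_\pm(z-H)\,G_\pm(-z-H)$, where $G_+(z)$ and $G_-(z)$ are Euler's gamma function multiplied by $\cos(\pi z/2)$ and $\sin(\pi z/2)$.

The functions $m_\pm$ are positive on the imaginary axis, and analytic and free of zeros in the strip $|\operatorname{Re}z|\le H/2$. By Stirling's formula they decay there like $|z|^{-1-2H}$ and have bounded logarithmic derivatives. We can therefore fix $\kappa$ so small that $|m_\pm(i\lambda-\kappa)-m_\pm(i\lambda)|\le m_\pm(i\lambda)/2$.

Let $\Sigma$ be the covariance matrix on $\mathcal I$ and $D=\operatorname{diag}(|t|^{-\kappa})$. Shifting the contour shows that $D\Sigma D^{-1}$ has the same representation with $m_\pm(i\lambda-\kappa)$. The Cauchy–Schwarz inequality then gives $D\Sigma D^{-1}=\Sigma^{1/2}(1+\mathcal K)\Sigma^{1/2}$ with $\|\mathcal K\|\le1/2$. With $|v|_*^2=\langle v,\Sigma^{-1}v\rangle$, inversion yields

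$$
\langle v,D\Sigma^{-1}D^{-1}v\rangle\ge\tfrac29|v|_*^2,\qquad|\langle v,D\Sigma^{-1}D^{-1}v'\rangle|\le2|v|_*|v'|_* .
$$

The law of $x$ is stationary for the diffusion with drift $-\Sigma^{-1}(x-b)$, noise $\sqrt2$ times a standard Brownian motion, and normal reflection in the positive orthant. We run this diffusion and the one for $x'$ from their stationary laws, with the same noise, and put $v=D(x-x')$. Since $D$ is diagonal, reflection can only decrease the Euclidean norm $|v|$. In the time $r$ of the diffusion,

$$
\tfrac12\,\frac{d}{dr}|v|^2\le-\tfrac29|v|_*^2+2|v|_*|D(b-b')|_*\le-\tfrac19|v|_*^2+9|D(b-b')|_*^2 .
$$

A limit point of the time-averaged joint laws is thus a coupling with $E|v|_*^2\le81|D(b-b')|_*^2$. Finally, $|v(t)|\le|t|^H|v|_*$, and the norm $|\cdot|_*$ of a restriction to $\mathcal I$ is at most the Cameron–Martin norm. ∎

We localize the maximum with a penalty $g$. Define

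$$
[g]=\sup_r\big\||t|^{-\kappa}(g(r+t)-g(r))\big\|_{\mathcal H},\qquad g_{(\epsilon)}(t)=\epsilon^{-H}g(\epsilon t).
$$

Then $[g_{(\epsilon)}]=\epsilon^\kappa[g]$ and $|g(r+t)-g(r)|\le[g]\,|t|^{H+\kappa}$. We call $g$ *admissible* if $[g]<\infty$ and $\liminf_{|t|\to\infty}g(t)/|t|^{H+\kappa/2}>0$.

If $\phi$ is Lipschitz and supported in $[-n,n]$, then $[\phi]\le C_n\operatorname{Lip}\phi$. To see this, note that a function supported on an interval of length $l$, with slope at most $m/l$, has norm at most $Cml^{-H}$. For $|r|\ge2n$ this applies directly. For $|r|<2n$, a dyadic partition of unity in $|t|$ gives the convergent sum $\sum_{i\in\mathbb Z}2^{-i(H+\kappa)}\min(2^i,1)$.

For $0<\rho\le1$, let $\phi_\rho$ be the trapezoid that equals $1$ on $[-1,1]$ and $0$ for $|t|\ge1+\rho$. Set

$$
g^\rho(t)=\rho^{-1}\Big[1-\phi_\rho(t)+\sum_{i\ge0}2^{i(H+\kappa/2)}\big(1-\phi_1(2^{-i}t)\big)\Big].
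$$

This function is admissible and nonnegative, and it vanishes on $[-1,1]$. It satisfies $[g^\rho]+\operatorname{Lip}g^\rho\le C\rho^{-2}$, and $g^\rho\ge c\rho^{-1}|t|^{H+\kappa/2}$ for $|t|\ge1+\rho$.

For admissible $g$, the process $B-g$ has almost surely a unique maximizer $t^*$ [18, Lemma 2.6]. We study the depth below the maximum,

$$
X^g(t)=(B-g)(t^*)-(B-g)(t^*+t).
$$

**Lemma 4.** *There is a nonnegative continuous process $X$ such that, for every admissible $g$:*

1. *$X^g$ and $X$ can be coupled with $E\sup_{t\ne0}|X^g(t)-X(t)|^2/|t|^{2H+2\kappa}\le C[g]^2$;*
2. *$\|X^g(t)\|_q\le C_q|t|^H(1+[g]|t|^\kappa)$ for all $q\ge1$;*
3. *$P(\inf_{|t|\ge r}X^g(t)<m)\le Cmr^{-H}(1+[g]r^\kappa)$ for $m>0$ and dyadic $r>0$.*

*The last two bounds hold for $X$ with $[g]$ replaced by $0$.*

*Proof.* Let $t_n^*$ be the maximizer on the grid $2^{-n}\mathbb Z$, and $X_n$ the corresponding depth. Then $X_n(t)\to X^g(t)$ almost surely. The convergence also holds in mean, because $|t_n^*|\le\sup\{|t|:B(t)\ge g(t)-g(0)\}$, which has all moments.

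Given $t_n^*=r$, the process $X_n$ has the law of $B+b$ conditioned to be nonnegative on the grid, where $b=g(r+\cdot)-g(r)$. This is the limit in total variation of conditionings on finite sets. By Lemma 3, any two such conditional laws, for penalties $g$ and $g'$, can be coupled on any finite set of grid points at cost at most $81([g]+[g'])^2$.

We average over the maximizers, let $n\to\infty$, and let the finite set increase to all dyadic points. Couplings of tight families are tight, and the cost is lower semicontinuous. Hence $X^g$ and $X^{g'}$ can be coupled on the whole line at the same cost.

By self-similarity, $(X^g)_{(\epsilon)}$ has the law of $X^{g_{(\epsilon)}}$. Along $\epsilon=2^{-i}$, the square roots of the successive costs are summable. Gluing these couplings gives a limit $X$, and the triangle inequality gives part 1 for every $g$. It follows that $X$ is self-similar with finite means. Therefore

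$$
EX^g(t)\le C|t|^H(1+[g]|t|^\kappa).
$$

By the coupling bound, the conditional means of $X_n(t)$ given $t_n^*$ differ from $EX_n(t)$ by at most $C[g]|t|^{H+\kappa}$. The conditional laws are log-concave, so their $L^q$ norms are bounded by $C_q$ times their $L^1$ norms [19]. Fatou's lemma gives part 2.

For part 3 put $\zeta=r^{-H}(B(r)+B(-r))$ and $\psi(t)=E\,\zeta B(t)$. Concavity of the square root gives $\psi(t)\ge r^{-H}\min(|t|,r)^{1/2}$. Thus $\psi\ge0$ everywhere, and $\psi\ge r^H$ for $|t|\ge r$. For $0<\lambda\le1$, the Cameron–Martin formula gives, with inequalities between paths understood on the grid,

$$
P(B+b\ge\lambda\psi\mid B+b\ge0)=E\big[e^{-\lambda\zeta-\lambda^2E\zeta^2/2}\,\big|\,B+b\ge0\big]\ge1-\lambda E[\zeta\mid B+b\ge0]-C\lambda^2 .
$$

We average over $t_n^*$, insert the bounds on the mean depth and on $b(\pm r)$, take $\lambda=mr^{-H}$, and let $n\to\infty$. If $mr^{-H}>1$ there is nothing to prove. The bounds for $X$ follow by letting $[g]\to0$. ∎

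Define $\mathcal E=\inf_t(h*X)(t)$. Its mean is finite by part 2. Choose a dyadic $r$ such that every interval of length $2r$ has $h$-mass at most $1/2$. Then $\mathcal E\ge\frac12\inf_{|t|\ge r}X$, which is almost surely positive by part 3.

**Lemma 5.** *Let $G_J=\epsilon^{-H}(\max_JB-\max_Jh_\epsilon*B)$. Then $\|G_J\|_q\le C_q$ for all compact intervals $J$ and all $\epsilon>0$. For fixed $J$ of positive length, every integrable $\Psi$ and every bounded Lipschitz $\varphi$,*

$$
E[\Psi\varphi(G_J)]\to E\Psi\;E\varphi(\mathcal E)\qquad(\epsilon\to0).
$$

*In particular, the limit (5) exists and $\ell_h=E\mathcal E\in(0,\infty)$.*

*Proof.* By scaling and stationarity of the increments, take $J=[-1,1]$. The standard bound on Gaussian maxima gives

$$
\|G_J\|_q\le C_q\sqrt{\log(2+1/\epsilon)}, \tag{B1}
$$

so only small $\epsilon$ matter.

Let $\mathcal B_\rho$ be the event that the maximizer $t^*$ of $B-g^\rho$ satisfies $|t^*|\le1-\rho$. The growth of $g^\rho$ gives $P(|t^*|\ge1+\rho)\le C\rho$. If $|t^*-1|\le\rho$, then

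$$
\max_{[0,1]}B-B(1)\le\max_{|t-1|\le\rho}B(t)-B(1).
$$

The right side exceeds $\rho^{H/2}$ with probability at most $C\rho^{H/2}$. The left side has the law of $\max_{[0,1]}B$, and Molchan [20] proved that $P(\max_{[0,1]}B\le x)=x^{(1-H)/H+o(1)}$ as $x\to0$. The other endpoint is symmetric. Hence $P(\mathcal B_\rho^c)\le C\rho^c$.

Write $X_\epsilon=(X^{g^\rho})_{(\epsilon)}$. Since $0\le h_\epsilon*g^\rho\le C\rho^{-2}\epsilon$ on $J$, we have on $\mathcal B_\rho$

$$
G_J=\inf\{(h*X_\epsilon)(t):t^*+\epsilon t\in J\}+O(\rho^{-2}\epsilon^{3/4}). \tag{B2}
$$

For the moment bound take $\rho=\epsilon^{\kappa/2}$. The infimum lies between $0$ and $(h*X_\epsilon)(0)$, which has bounded moments by part 2 of Lemma 4. On $\mathcal B_\rho^c$ we use (B1) and the Cauchy–Schwarz inequality.

For the convergence, fix an admissible $g$. By part 1 of Lemma 4, $h*(X^g)_{(\epsilon)}$ converges in law to $h*X$, uniformly on compact sets. If $r$ exceeds the median of $h$, its values at $|t|\ge2r$ are at least $\frac12\inf_{|t|\ge r}(X^g)_{(\epsilon)}$. By part 3, the infimum is therefore confined to a tight range of $t$, and it converges in law to $\mathcal E$.

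Weighting the measure with the Cameron–Martin density of a shift $\psi-\psi(0)$, where $\psi\in C_c^\infty$, replaces $g$ by the admissible function $g-\psi$. The limit is therefore unchanged. Such shifts are dense in $\mathcal H$, so their densities span a dense subspace of $L^1$. The asserted convergence thus holds for $\inf h*X_\epsilon$ with fixed $\rho$. By (B2), letting $\rho\to0$ transfers it to $G_J$. ∎

## Appendix C: From fractional Brownian motion to the dendrite

We prove Lemma 2. The relation between the stochastic heat equation and $B$ is well known [21]. We need it in the form of absolute continuity.

*Equivalence of laws.* Let $\mathcal S_0$ be the leading term of (4), and put $q_0=\mathcal S/\mathcal S_0-1$. This function is bounded and square integrable. Fix $t$, and let $(e_n)$ be an orthonormal basis, in $L^2(\mathcal S_0\,d\omega)$, of the span of the functions $e^{i\omega s}-1$, $0\le s\le t$.

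Up to a constant, $\sum_n|e_n(\omega)|^2$ is the squared Cameron–Martin norm of $s\mapsto e^{i\omega s}-1$ on $[0,t]$. A smooth cutoff and the inequality $\|b\|^2_{\mathcal H}\le C\|b\|_2^{1/2}\|b'\|_2^{3/2}$ bound it by $C_t|\omega|^{3/2}$. Hence

$$
\sum_n\|q_0e_n\|^2\le C_t\int q_0^2\,d\omega<\infty .
$$

Relative to the covariance of the increments of $c_0B$, that of $U(o,\cdot)$ is therefore the identity plus a Hilbert–Schmidt operator. It is injective because $\mathcal S>0$. By the Feldman–Hájek theorem the two laws are equivalent on $[0,t]$. As for any pair of equivalent Gaussian measures, the density lies in $L^p$ for some $p>1$.

Let $Y_*$ denote $Y$ for $f=0$ and a reset at time $0$. Then $U(o,\cdot)=Y_*+y_U$, where $y_U(s)=(e^{-sA}U(0))(o)$ is independent of $Y_*$ and smooth for $s>0$.

For $\lambda\le1$, let $\chi$ be a smooth bump on $\Gamma$ of width $c\sqrt\lambda$ that equals $1$ near $o$. If $g(0)=0$, shifting the noise by $\sigma^{-1}(\partial_s+A)(g\chi)$ adds $g$ to $Y_*$. The squared norm of this shift is at most

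$$
C\sqrt\lambda\int(\dot g^2+\lambda^{-2}g^2)\,ds. \tag{C1}
$$

On an interval $[a,t]$ with $a>0$, the law of $Y_*$ is thus equivalent to its translate by any smooth function, and hence to the law of $U(o,\cdot)$. Its increments there are equivalent in law to those of $c_0B$.

*The passage time.* Constants are among the allowed translations, so $Y_*(a)$ has a conditional density given the increments on $[a,t]$. The time at which $c_0B$ reaches a level $z>0$ has the law of $(z/(c_0\max_{[0,1]}B))^4$. This law has a density, since the distribution function of $\max_{[0,1]}B$ is log-concave and has no atom at zero. By absolute continuity, the passage time of $Y_*$ charges no Lebesgue null subset of $(a,t]$. Since $a$ and $t$ are arbitrary, it has a density.

*Moments.* The interval $[a,t]$ is a union of at most $C(a^{-1}+t)$ blocks $[a',b']$ with $b'-a'\le\lambda:=\min(a',1)$. The quantity $|M_J-M_J^\epsilon|$ is at most its largest value over the blocks, so it suffices to treat one block.

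We move the time origin to $a'-\lambda$, so that the block lies in $[\lambda,2\lambda]$. Let $G'$ be $\epsilon^{-1/4}(M-M^\epsilon)$ for this block, computed from the path held constant before time $\lambda/2$. By (H1), this modification changes the value by at most $C_q\epsilon^{3/4}/\lambda$ in $L^q$, both for $Y$ and for $B$. The functional $G'$ depends only on increments in $[\lambda/2,2\lambda]$. Lemma 5, the equivalence on $[0,2]$ and Hölder's inequality give

$$
\|G'(Y_*+y_U)\|_q\le C_q/\lambda\qquad\text{for all }q .
$$

For a smooth function $y$, multiply $y-y(\lambda)$ by a ramp that rises from $0$ to $1$ on $[\lambda/4,\lambda/2]$. By (C1), the increments of $y$ on $[\lambda/2,2\lambda]$ are produced by a shift of the noise with squared norm at most

$$
\mathcal N(y)^2=C\sqrt\lambda\int_{\lambda/4}^{2\lambda}\dot y^2\,ds .
$$

The field $U(0)$ has covariance $\sigma^2A^{-1}/2$, so (A1) gives $E\dot y_U(s)^2\le Cs^{-3/2}$ and hence $E\mathcal N(y_U)^2\le C$. By Markov's inequality, for each $q$ there is a deterministic $y_0$ with $\mathcal N(y_0)\le C$ and $\|G'(Y_*+y_0)\|_{8q}\le C_q/\lambda$.

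Now condition on the field $v$ at the new time origin, and put $y(s)=(e^{-sA}v)(o)$. We remove the bounded drift $f$ by Girsanov's theorem, and then replace $y$ by $y_0$ using the Cameron–Martin formula. Hölder's inequality gives

$$
E[G'(Y)^4\,|\,v]\le C\,\big(E\,G'(Y_*+y)^8\big)^{1/2}\le C_q\lambda^{-4}\exp\frac{\mathcal N(y-y_0)^2}{4(q-1)} .
$$

If $a'\le1$, then $v=0$. Otherwise $\mathcal N(y)\le C\|v\|_\infty$, which by (3) has a Gaussian tail, uniformly in $a'$ and $u$. For large $q$ the exponential therefore has bounded mean. This proves the moment bound in Lemma 2.

*Weak convergence.* Fix $J=[a,t]$, and let $G'$ now be $\epsilon^{-1/4}(M_J-M_J^\epsilon)$ for the path held constant before $a/2$. As above, the modification vanishes in $L^4$ as $\epsilon\to0$.

Given $\Psi\in L^2(P_*)$, we condition it on the increments in $[a/2,t]$ and multiply by their density with respect to those of $c_0B$. The result is an integrable weight, so Lemma 5 gives

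$$
E_*[\Psi\varphi(G')]\to E_*\Psi\;E\varphi(c_0\mathcal E)
$$

for bounded Lipschitz $\varphi$. The bound in $L^4$ allows $\varphi(x)=x$. Hence $\epsilon^{-1/4}(M_J-M_J^\epsilon)\to c_0\ell_h$ weakly in $L^2(P_*)$, which completes the proof of Lemma 2. ∎
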